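# A Conditional Lower Bound for Competing with the Primal-Dual Algorithm for Partial Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Mestre's primal-dual 2-approximation for PARTIAL VERTEX COVER performs a near-linear number of operations on exact rationals. We ask how fast a word RAM can find, by any method, a cover comparable to the one that algorithm returns. On sparse graphs with polynomially bounded integer weights, $\tilde O(n^2)$ time suffices to match its cost, and near-linear time suffices to come within a factor of 2. We prove that coming within $2-\varepsilon$ takes $n^{2-o(1)}$ time for every fixed $\varepsilon>0$. This assumes the nonuniform $k$-Cycle Hypothesis, and that 3SAT needs superpolynomial circuits at all large input lengths.

Under the ordinary $k$-Cycle Hypothesis alone, matching the cost takes $n^{2-o(1)}$ time even on unweighted graphs of maximum degree $O(\log n)$. So does deciding whether a given vertex of such a graph is saturated in the max-min fair fractional matching.

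## 1 Introduction

In PARTIAL VERTEX COVER we seek a cheapest set of vertices that leaves at most $s$ edges of a weighted graph uncovered. Bshouty and Burroughs [6] obtained a 2-approximation by LP rounding. Combinatorial algorithms followed, among them those of Bar-Yehuda [4] and Gandhi et al. [12]. The latter repeats a primal-dual procedure once for each guess of the heaviest vertex of an optimal solution. Mestre [15] folded all the guesses into one run, and stated a running time of $O(n\log n+m)$ for $n$ vertices and $m$ edges.

The worst-case ratio cannot be improved by a constant unless P = NP. Khot and Regev [13] showed this under the Unique Games Conjecture, and a recent preprint of OpenAI [17] gives a proof without it. The running time also appears to leave little room. However, it charges unit cost for arithmetic on the dual variables, whose denominators can grow in every iteration. On a machine with $O(\log n)$-bit words, a direct implementation takes $\tilde O(n^2)$ time on sparse graphs. Rounding the dual variables restores near-linear time and preserves the ratio 2, but it changes the output. Can we have the speed of the rounded algorithm together with the solutions of the exact one?

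Our main result is a conditional negative answer. Suppose that an algorithm runs in $O((n+m)^c)$ time and returns covers costing at most $2-\varepsilon$ times as much as Mestre's. If 3SAT needs superpolynomial circuits at all large lengths, we obtain a nonuniform algorithm that detects directed $k$-cycles with exponent arbitrarily close to $c$, for every fixed $k$. The nonuniform $k$-Cycle Hypothesis then forces $c\ge2$. Under these two assumptions, the best exponent on sparse graphs is therefore 2 for every factor in $[1,2)$, and it drops to 1 at factor 2. The competing algorithm need not maintain a dual solution, and its cover need not resemble Mestre's.

For factor 1 we need neither nonuniformity nor the assumption on 3SAT, and the hard graphs are unweighted with degree $O(\log n)$. The same construction applies to max-min fair rate allocation [5], a problem whose definition mentions no algorithm.

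Chan et al. [7] point out that unit-cost additions can give a real RAM a polynomial advantage over a word RAM. Our results show, conditionally, that a standard primal-dual algorithm already has such an advantage. We know of no earlier superlinear lower bound for this algorithm, even for reproducing its output exactly. NP-hardness does not supply one by itself, because the cover we compete with is computable in polynomial time.

Several ingredients come from earlier work. Making a familiar algorithm solve an unrelated problem is in the spirit of Disser and Skutella [9]. We record the starting vertex of a walk in an exponent, as Potechin and Shallit [18] record it in the length of a path. We read off a digit by iterating the tent map, a device familiar from neural networks [19]. Section 4 uses Yao's hybrid argument [21], and resembles the proof that membership-comparable sets have small circuits [16].

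## 2 Problem formulation

Graphs are simple, weights are positive integers bounded by a polynomial in $n$, and $s<m$. Running times refer to a randomized word RAM with words of logarithmic length. We write OPT for the cost of an optimal partial cover, and $\mathrm{vc}(G)$ for the minimum weight of a cover of all edges of $G$.

Mestre's algorithm works with the following dual program.

$$\begin{array}{rl}
\max\ \sum_{e\in E}y_e-sz&\\
\sum_{e\ni v}y_e\le w_v&\quad\forall\,v\in V\\
0\le y_e\le z&\quad\forall\,e\in E
\end{array}$$

The *load* of $v$ is $\sum_{e\ni v}y_e$, and $v$ is *tight* when its load equals $w_v$. We call $z$ the time. The algorithm starts from $y=0$, $z=0$ and $C=\emptyset$, and alternates two steps.

- *Pruning.* Each new vertex $v$ for which $C+v$ is feasible is disallowed, and $C+v$ is recorded as a candidate. Once the disallowed vertices span more than $s$ edges, the cheapest candidate is returned.
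- *Dual update.* The time and the variables of the edges not covered by $C$ rise together, until an allowed vertex outside $C$ is tight. One such vertex joins $C$.

Let PD be the largest cost returned under any way of breaking ties. An algorithm is **$\rho$-competitive** if, on every instance, it returns a feasible cover of cost at most $\rho\cdot\mathrm{PD}$ with probability at least $2/3$. Appendix A gives a 1-competitive algorithm with running time $\tilde O(n(n+m))$, and a 2-competitive one with running time $O((n+m)\log n)$.

The **$k$-Cycle Hypothesis** (see Ancona et al. [3]) says that for every $\delta>0$ there is a $k$ for which directed $k$-cycles in digraphs with $M$ arcs cannot be detected in $O(M^{2-\delta})$ time. Its nonuniform version says the same of *nonuniform* algorithms. These have random access to a table of polynomial size that depends only on $M$ and $k$. Related hypotheses have recently been refuted [11], so we state our reductions for every exponent. Any polynomially superlinear bound in the corresponding model transfers, even one for triangles.

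We say that **3SAT is hard for circuits** if, for every constant $a$ and all sufficiently large $\ell$, no circuit of size $\ell^a$ decides all 3SAT formulas of length at most $\ell$.

**Theorem 1.** *Assume that 3SAT is hard for circuits, and fix $\varepsilon\in(0,1]$, $c\ge1$ and $s\ge0$. Suppose that a $(2-\varepsilon)$-competitive algorithm runs in $O(n^c)$ time on graphs with $O(n)$ edges and weights $O(n^3)$. Then for all fixed $k\ge3$ and $\delta>0$, a nonuniform algorithm detects directed $k$-cycles in $O(M^{c+\delta})$ time. In particular, the nonuniform $k$-Cycle Hypothesis implies $c\ge2$.*

Section 3 shows how to compute with the dual update, and Section 4 derives the theorem.

## 3 Primal-dual circuits

We need a way to certify what the algorithm does. A *schedule* for a weighted graph $G$ is a map $t:V\to(0,\infty]$ such that the values $\bar y_{uv}=\min\{t_u,t_v\}$ are finite on all edges and satisfy the following.

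- If $t_v<\infty$, then the load of $v$ under $\bar y$ is $w_v$, and $v$ has a neighbor $u$ with $t_u\ge t_v$.
- If $t_v=\infty$, then the load of $v$ under $\bar y$ is less than $w_v$.

The *tight set* of the schedule is $T=\{v:t_v<\infty\}$. Given $L\ge\max_v w_v$, let $G^+$ consist of $G$ and $s+1$ disjoint edges on new vertices of weight $L$.

**Lemma 1.** *The instance $(G^+,s)$ has $\mathrm{OPT}\ge\mathrm{vc}(G)+L$. If $G$ has a schedule with tight set $T$ whose finite times are all below $L$, then $\mathrm{PD}\le w(T)+L$.*

*Proof.* Any edge can be covered at cost at most $L$. Hence $\mathrm{OPT}+sL\ge\mathrm{vc}(G^+)=\mathrm{vc}(G)+(s+1)L$.

While some edge of $G$ is uncovered and $C$ contains no new vertex, there are $s+2$ disjoint uncovered edges, so pruning does nothing. We claim that during this period $y_e=\min\{z,\bar y_e\}$ for every edge $e$ of $G$.

Under these values, a vertex $v$ of $G$ is tight exactly when $z\ge t_v$. Only tight vertices join $C$, and time does not advance while a tight vertex has an uncovered edge. Thus an edge keeps rising past time $z$ exactly when both endpoints have times greater than $z$. The claim follows by induction over the finite values of $t$.

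Consequently all edges of $G$ are covered before time $L$, by a set $C\subseteq T$. The next pruning step records $C+v$ for every new vertex $v$ and disallows all these vertices. The algorithm then stops. □

A *damped circuit* is an acyclic circuit of fan-out at most two whose gates compute

$$0,\qquad 1,\qquad \frac{x}{16},\qquad -\frac{x}{16},\qquad \frac{x+x'}{16},\qquad \frac{x^+}{16},$$

where $x^+=\max\{x,0\}$. The two inputs of a sum are distinct gates, and output gates feed no other gate. We call $x/16$ a *copy gate*. All values lie in $[-1,1]$. In a circuit with $S$ gates they are integer multiples of $16^{-S}$. Our reductions build such circuits but never evaluate them.

The next lemma lets a damped circuit choose the cover that the algorithm finds in a given graph $F$.

**Lemma 2.** *Let $F$ be a graph without isolated vertices. Consider a damped circuit with $S$ gates that has $\deg_F(v)$ outputs labeled $v$ for each $v\in V(F)$. There are integers $\tau=O(S)$ and $\kappa=O(S^2)$ such that, for any integer $\Lambda\ge2\tau+3$, we can build in $O(S)$ time a weighted graph $G$ with these properties.*

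1. *$G$ consists of $F$, further vertices called cells, and leaves attached to the cells. A vertex $v$ of $F$ has weight $\Lambda\deg_F(v)$ and degree $2\deg_F(v)$.*
2. *The cells have bounded degree, integer weights $O(S)$ and total weight $\kappa$. Each has at least one leaf, and a leaf has the weight of its cell.*
3. *Suppose that $Z$ is a vertex cover of $F$ and that, for some $\eta>0$, the outputs labeled $v$ equal $\eta$ for $v\in Z$ and $-\eta$ for $v\notin Z$. Then $G$ has a schedule whose tight set consists of $Z$ and the cells, with all finite times below $\Lambda$.*

*Proof.* A cell $v$ has an integer *nominal time* $\tau_v$, a set $I_v$ of at most two input cells adjacent to it, and $K_v\ge3$ *later neighbors*. At most two of the later neighbors are vertices that read $v$. The rest are leaves, with time $\infty$. Unless stated otherwise,

$$w_v=K_v\tau_v+\sum_{u\in I_v}\tau_u.$$

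Write $t_v=\tau_v+x_v$, and call $x_v$ the offset. If the inputs precede $v$ and the later neighbors follow it, then the load of $v$ equals $w_v$ exactly when

$$x_v=-\frac1{K_v}\sum_{u\in I_v}x_u .$$

We represent the value of each gate as the offset of a cell.

- A constant $a\in\{0,1\}$ is a cell with no inputs and $K=4$, whose weight is increased by $4a$.
- The gate $-x/16$ is one cell with $K=16$.
- A copy or a sum is two cells in series, each with $K=4$.
- The gate $x^+/16$ uses cells $a$ and $b$ with a common nominal time. Cell $a$ reads $x$ and has $K_a=3$. Cell $b$ has no input and $K_b=4$. We add the edge $ab$ and increase both weights by the nominal time.

In the last case the load equations are

$$x+3x_a+\min\{x_a,x_b\}=0,\qquad 4x_b+\min\{x_a,x_b\}=0.$$

They are solved by $(x_a,x_b)=(-x/4,\,x/16)$ when $x\ge0$, and by $(-x/3,\,0)$ when $x<0$. Thus $x_b=x^+/16$.

Assign nominal times $3,6,9,\dots$ in topological order, treating each pair $a,b$ as one unit. The cells holding the outputs come last and share one nominal time $\tau=O(S)$. All offsets lie in $[-1,1]$, so all times are positive and every input precedes its reader. A leaf has load below its weight, because its cell has other edges of positive value.

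Finally, make each $v\in V(F)$ a later neighbor of its $\deg_F(v)$ output cells. Properties 1 and 2 hold by construction.

For Property 3, put $t_v=\Lambda-\tau-\eta$ for $v\in Z$, and $t_v=\infty$ for the other vertices of $F$. These times exceed $\tau+1$. Since $Z$ is a cover, every edge of $F$ has value $\Lambda-\tau-\eta$. The load of $v$ is therefore

$$\deg_F(v)\,\bigl((\tau\pm\eta)+(\Lambda-\tau-\eta)\bigr).$$

This equals $\Lambda\deg_F(v)$ for $v\in Z$, and $(\Lambda-2\eta)\deg_F(v)$ otherwise. □

We will use the following *padding rule*. Any fixed list of expressions built from variables by addition, negation and $(\cdot)^+$ can be computed with $O(1)$ gates, up to multiplication of the whole list by one fixed power of $1/16$. To see this, insert copy gates to handle fan-out and to give all input-output paths the same length. The three operations commute with positive scaling.

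Damping makes values very small, but it preserves their signs. Signs are all that Lemma 2 needs.

**Lemma 3.** *Let a damped circuit with $S$ gates have nonzero outputs $g_1,\dots,g_q$, and let $d_1,\dots,d_q\ge0$ be integers. By adding $O(S+\sum_i d_i)$ gates we can obtain, for each $i$, exactly $d_i$ outputs of value $\eta\cdot\mathrm{sign}(g_i)$, with a common $\eta>0$.*

*Proof.* Trees of copy gates provide $d_i$ gates with the sign of $g_i$. If the circuit now has $S'$ gates, each of these values has magnitude at least $16^{-S'}$.

Start a chain of $S'$ copy gates at the constant 1, and follow it by a complete binary tree of copy gates. This gives at least $\sum_i d_i$ gates with a common value $\eta_0\in(0,16^{-S'}]$. For $|x|\ge\eta_0$ we have

$$(x+\eta_0)^+-(x-\eta_0)^+-\eta_0=\eta_0\cdot\mathrm{sign}(x).$$

Apply the padding rule to this expression once for each output. □

Now fix $k\ge3$. A *layered digraph of size $M$* has $k$ layers indexed modulo $k$, each a copy of $\{1,\dots,M\}$, and at most $M$ arcs, each going from one layer to the next. By color-coding [2], $k$-cycle detection reduces to a constant number of layered instances of linear size. Put $\chi(D)=1$ if $D$ has a $k$-cycle, and $\chi(D)=-1$ otherwise.

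**Lemma 4.** *Given a layered digraph $D$ of size $M$, we can build in $O(M\log M)$ time a damped circuit whose output is nonzero and has sign $\chi(D)$.*

*Proof.* Let $P_{ij}$ count the walks with $k$ arcs from vertex $i$ of layer 0 to vertex $j$ of layer 0, and let $a_d=\sum_{j-i=d}P_{ij}$. Then $a_0$ is the number of $k$-cycles, and $\sum_d a_d\le M^k$. Let $B=16^b$ be the least power of 16 exceeding $4M^k$, so that $b=O(\log M)$.

A chain of $bM$ copy gates produces $B^{-1},\dots,B^{-M}$. Give the value $B^{-i}$ to vertex $i$ of layer 0, and push these values once around the layers. Each vertex distributes its value to its outgoing arcs through a binary tree, and sums its incoming arcs through another. An empty sum is the constant 0. Pad the trees so that all paths across a layer have the same length $O(\log M)$. With $O(M\log M)$ gates we obtain

$$g_j=\theta\sum_iP_{ij}B^{-i}\qquad(1\le j\le M),$$

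where $\theta=16^{-p}$ for a known $p=O(\log M)$. A separate chain produces $\theta$ itself.

Next compute $h_0=0$ and $h_j=(h_{j-1}+g_j)/B$, using $b$ gates for each $j$. Then

$$h_M=\theta\xi,\qquad\text{where}\quad \xi=\sum_{|d|<M}a_dB^{\,d-M-1}\in[0,1].$$

It remains to test the digit $a_0$ of $\xi$. Let $\|x\|$ be the distance from $x$ to the nearest integer. The tent map

$$f(x)=2\|x\|=2x-2(2x-1)^+$$

sends $[0,1]$ to itself. Since $\|\,2\|x\|\,\|=\|2x\|$, its $(j+1)$-st iterate is $2\|2^jx\|$. Apply the padding rule $4bM+1$ times to the map

$$(x,u)\mapsto\bigl(2x-2(2x-u)^+,\ u\bigr),$$

starting from $(\theta\xi,\theta)$. The result is $\theta'\cdot(2\|B^M\xi\|,\,1)$ for some $\theta'>0$.

In $B^M\xi=\sum_da_dB^{d-1}$, the terms with $d\ge1$ are integers. The remaining terms sum to

$$\zeta=\frac{a_0}{B}+\sum_{d<0}a_dB^{d-1}<\frac14,$$

so $\|B^M\xi\|=\zeta$. If $a_0\ge1$ then $2\zeta\ge2/B$. If $a_0=0$ then $2\zeta\le2M^k/B^2<1/(2B)$.

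Pass the second coordinate through $b$ copy gates and subtract it from the first. The output is a positive multiple of $2\zeta-1/B$, which has sign $\chi(D)$. □

## 4 Lower bound

We use the following result of [17, Theorem "Explicit cover gap"]. For every $\gamma$ that is the reciprocal of an integer at least 4, a deterministic polynomial-time reduction maps 3SAT formulas to simple unweighted graphs $H$ such that, with $N=|V(H)|$,

- satisfiable formulas give $\mathrm{vc}(H)<(\tfrac12+\gamma)N$, and
- unsatisfiable formulas give $\mathrm{vc}(H)>(1-\gamma)N$.

Fix such a $\gamma<\varepsilon/20$. By taking two copies of $H$ we may assume $N\ge2$.

This reduction has a large polynomial blow-up, so we cannot afford to apply it to a formula describing the digraph. We apply it instead to a much shorter formula that has nothing to do with the digraph. We then mask a small cover of $H$ with the answers to $N$ instances of cycle detection. The primal-dual algorithm removes the mask, and we show that a competitor must in effect do the same.

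First we make $H$ nearly regular. Fix a maximal matching of $H$ and put $Q=N/\gamma$. Take $Q$ disjoint copies of $H$, and for each matching edge $uv$ join every copy of $u$ to every copy of $v$. Delete isolated vertices and call the result $F$. The *volume* of a set of vertices is the sum of their degrees in $F$.

All degrees in $F$ are at most $Q+N=(1+\gamma)Q$. If $Z$ is a cover of $H$ with $|Z|<(\frac12+\gamma)N$, its copies therefore form a cover of $F$ of volume at most

$$(\tfrac12+\gamma)(1+\gamma)NQ^2. \tag{1}$$

Suppose instead that $\mathrm{vc}(H)>(1-\gamma)N$. The unmatched vertices are independent, so there are fewer than $\gamma N$ of them. A cover of $F$ thus contains at least $(1-2\gamma)N$ matched vertices from each copy of $H$, and these have degree at least $Q$. Its volume is at least

$$(1-2\gamma)NQ^2. \tag{2}$$

Let $\mathcal A$ be the algorithm assumed in Theorem 1. Fix $\beta\in(0,\frac12]$ with $(c+2)\beta<\delta$. Let $\mathcal D$ be the set of layered digraphs of size $M$, and put $N_0=\lfloor M^\beta\rfloor$. Let $a$ be a constant such that, for $\ell\ge2$, formulas of length at most $\ell$ give graphs with at most $\ell^a$ vertices. Put $\ell=\lfloor M^{\beta/a}\rfloor$. We call formulas of length at most $\ell$ *short*. Their graphs have $N\le N_0$.

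We define a *test*. Its input is the graph $H$ of a short formula, with vertex set $\{1,\dots,N\}$, together with digraphs $D_1,\dots,D_N\in\mathcal D$ and signs $r_1,\dots,r_N\in\{\pm1\}$.

1. Using Lemmas 4 and 3, build a damped circuit in which each vertex $v'$ of $F$ has $\deg_F(v')$ outputs. If $v'$ is a copy of $v$, their value is $\eta\,r_v\chi(D_v)$.
2. Apply Lemma 2 with $\Lambda=\kappa+2\tau+3$, and form $G^+$ with $L=2\Lambda Q$.
3. Run $\mathcal A$ on $(G^+,s)$. Accept if it returns a feasible cover of cost less than $(1-2\gamma)U$, where $U=\Lambda NQ^2$.

The value $L$ exceeds $\Lambda$ and every weight in $G$, as Lemma 1 requires. The circuit has $S=O(NM\log M+N^3)=O(N_0M\log M)$ gates. The graph $G^+$ has $\Theta(S)$ vertices, $O(S)$ edges and weights $O(S^3)$. Hence the test takes $O((N_0M\log M)^c)$ time.

**Lemma 5.** *If the formula is unsatisfiable, the test never accepts. If $Z=\{v:r_v\chi(D_v)=1\}$ is a cover of $H$ with $|Z|<(\frac12+\gamma)N$, the test accepts with probability at least $2/3$.*

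*Proof.* In the first case, Lemma 1 and (2) give $\mathrm{OPT}\ge(1-2\gamma)U$.

For the second case, note that $\gamma U=\Lambda N^2Q$ is at least as large as each of $\kappa$ and $L$. Lemmas 1 and 2 together with (1) give

$$\mathrm{PD}\le\kappa+L+(\tfrac12+\gamma)(1+\gamma)U\le(\tfrac12+4\gamma)U.$$

Since $\gamma<\varepsilon/20$, we have $(2-\varepsilon)(\frac12+4\gamma)<1-2\gamma$. □

When the signs are uniformly random, they carry no information about a cover. In that case the test must often fail on some satisfiable formula.

**Lemma 6.** *For all sufficiently large $M$ and every distribution $\mu$ on $\mathcal D$, some satisfiable short formula has the following property. If the $D_v$ are drawn from $\mu$ and the $r_v$ are uniform, all independently, the test accepts with probability at most $1/3$.*

*Proof.* Suppose this fails for some $M$ and $\mu$. Then every satisfiable short formula is accepted with probability greater than $1/3$, and no unsatisfiable one is ever accepted.

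We fix the randomness as in Adleman's argument [1]. A sample consists of $N_0$ digraphs, $N_0$ signs and the coins of $\mathcal A$. For each formula, the test uses as much of the sample as it needs. There are fewer than $2^{\ell+1}$ short formulas. By a union bound, there are $O(\ell)$ samples such that every satisfiable short formula is accepted on at least one of them.

Hard-wiring these samples gives a circuit that decides all short formulas. Its size is polynomial in $M$, and hence in $\ell$, with an exponent independent of $M$ and $\mu$. Since 3SAT is hard for circuits, this happens for only finitely many $M$. □

A *predictor* consists of an input to the test with one digraph left blank, the coins of $\mathcal A$, and a sign $g$. Given $D\in\mathcal D$, it runs the test with $D$ in the blank. It answers $g$ if the test accepts and $-g$ otherwise. There are finitely many predictors, and each has a description of size polynomial in $M$.

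**Lemma 7.** *For all sufficiently large $M$ and every distribution $\mu$ on $\mathcal D$, some predictor answers $\chi(D)$ with probability at least $\frac12+\frac1{3N_0}$ over $D\sim\mu$.*

*Proof.* Take the formula from Lemma 6, its graph $H$, and a cover $Z$ of $H$ with $|Z|<(\frac12+\gamma)N$. Let $\sigma_v=1$ for $v\in Z$ and $\sigma_v=-1$ otherwise.

Draw $D_1,\dots,D_N$ independently from $\mu$. Let $p_i$ be the acceptance probability when $r_v=\sigma_v\chi(D_v)$ for $v\le i$ and the other signs are independent and uniform. Lemma 6 gives $p_0\le1/3$, and Lemma 5 gives $p_N\ge2/3$. Hence $p_i-p_{i-1}\ge1/(3N)$ for some $i$.

Let $\bar p_i$ be defined like $p_i$, but with $r_i=-\sigma_i\chi(D_i)$. Then $p_{i-1}=(p_i+\bar p_i)/2$.

Form a random predictor by leaving position $i$ blank, choosing $g$ uniformly, and setting $r_i=\sigma_ig$. Draw everything else as in the definition of $p_i$. This predictor is independent of $D$, and it is correct with probability

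$$\tfrac12p_i+\tfrac12(1-\bar p_i)=\tfrac12+p_i-p_{i-1}.$$

Some fixed predictor does at least as well. □

By Lemma 7 and the minimax theorem, there is a distribution on predictors that is correct on *every* $D\in\mathcal D$ with probability at least $\frac12+\frac1{3N_0}$. Sample $O(N_0^2\log|\mathcal D|)$ predictors from it. By Hoeffding's inequality and a union bound, some such list has a fraction at least $\frac12+\frac1{4N_0}$ of correct answers on every $D$. Since $\log|\mathcal D|=O(M\log M)$, the list has polynomial size. We use it as the table of our nonuniform algorithm.

On input $D$, run $O(N_0^2)$ predictors chosen at random from the table and return the majority answer. The error probability is an arbitrarily small constant, and the running time is

$$O\bigl(N_0^2\,(N_0M\log M)^c\bigr)=O(M^{c+\delta}).$$

Theorem 1 follows.

## 5 Unweighted graphs

Against a 1-competitive algorithm, a gap of one vertex is enough. We can then let $F$ express directly that the layered digraph $D$ has a $k$-cycle, and let the damped circuit find the cycle. In this section "cycle" means $k$-cycle.

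We first make the cycle unique, following Valiant and Vazirani [20]. For each layer, choose $j$ uniformly from $\{1,\dots,\lceil\log_2M\rceil+1\}$ and keep each vertex independently with probability $2^{-j}$. Delete the arcs at the other vertices.

Consider any set of $a\ge1$ vertices in one layer. For some $j$ we have $\frac14<a2^{-j}\le\frac12$. For that $j$, exactly one of these vertices is kept with probability at least $a2^{-j}(1-a2^{-j})\ge\frac3{16}$. Apply this layer by layer, each time to the vertices that lie on an original cycle through the survivors already selected. If $D$ had a cycle, exactly one remains with probability $\Omega(\log^{-k}M)$. From now on $D$ denotes the sampled digraph.

Name the vertices of each layer by $O(\log M)$ bits. For each layer and bit position, form a copy of $D$ in which the vertices of that layer with a 0 in that position lose their arcs. Apply Lemma 4 to all these copies. If the cycle is unique, the signs of the outputs spell the names of its vertices. This takes $O(M\log^2M)$ gates.

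Let $\Psi$ be a Boolean circuit that checks whether $k$ names form a cycle, by comparing each consecutive pair with all the arcs. We may take $\Psi$ to have $J=O(M\log M)$ input, NOT and binary AND gates, with fan-out at most two.

Define $F$ as in Feige et al. [10]. For each gate, create a vertex for every assignment to that gate and its predecessors that respects the gate's function. For the output gate, allow only assignments that make it true. Join two vertices when they disagree on some gate.

The graph $F$ has bounded degree and no isolated vertices. The vertices of one gate form a clique, and the independent sets of size $J$ are exactly the accepting computations. Hence

$$\mathrm{vc}(F)\ge|V(F)|-J,\quad\text{with equality if and only if $D$ has a cycle.} \tag{3}$$

Given a cycle, the vertices that disagree with its computation form a minimum cover $Z$ of $F$. The indicator vector of $Z$ is computed from the names by a Boolean circuit of size $O(J)$.

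A damped circuit can simulate this Boolean circuit with constant overhead. Positive values mean true and negative values mean false. NOT is negation, and AND is $\min\{x,x'\}=x-(x-x')^+$.

Now apply Lemma 3, and then Lemma 2 with $\Lambda=2\tau+3$. We obtain a graph $G$ of bounded degree whose size and weights are $O(M\log^2M)$. If the cycle is unique, $G$ has a schedule whose tight set consists of $Z$ and the cells. It remains to remove the weights.

**Lemma 8.** *Let $G$ be a graph from Lemma 2 with bounded degree and weights below $2^q$. By attaching trees we can build a graph $G'$ with $O(q^3|V(G)|)$ vertices, maximum degree $O(q)$ and all weights equal to one number $W$. Every added vertex is a leaf or has a leaf of its own. Any schedule of $G$ whose tight set $T$ contains no leaf yields a schedule of $G'$ with finite times below $W$, whose tight set consists of $T$ and the added non-leaves.*

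*Proof.* Replace each time $t$ by $q+3+t/2^q$. The finite times now lie in $(q+3,q+4)$. For a non-leaf $v$, the schedule conditions are preserved if its weight becomes

$$\hat w_v=(q+3)\deg_G(v)+w_v/2^q.$$

To make this an integer, attach a path $u_0,\dots,u_q$ with $u_q$ adjacent to $v$, and give each $u_i$ one leaf. Give $u_i$ the time $\theta_i\in[i+2,i+3)$ determined by

$$\theta_q\equiv-w_v/2^q,\qquad\theta_{i-1}\equiv-2\theta_i\pmod1.$$

Then $\theta_0=2$, and the times increase along the path toward $v$. Give $u_0$ the provisional weight 4, give $u_i$ the provisional weight $\theta_{i-1}+2\theta_i$ for $i\ge1$, and give $v$ the provisional weight $\hat w_v+\theta_q$. These are positive integers of size $O(q)$, and they do not depend on the schedule. The schedule conditions hold for them at all these vertices.

Let $W=O(q)$ be an integer exceeding $q+4$ and all provisional weights. To a vertex of provisional weight $w'$, attach $W-w'$ new *hubs*, each with $W-1$ leaves. Give the hubs time 1 and all leaves time $\infty$.

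Each hub has load $W$ and adds 1 to the load of the vertex it is attached to. Each leaf has load below $W$. We therefore have a schedule when all weights equal $W$. The size and degree bounds follow by counting. □

Apply Lemma 8 with $q=O(\log M)$, and add the $s+1$ extra edges with $L=W$. Dividing all weights by $W$ does not change the choices of the algorithm. The result is an unweighted graph with $n=O(M\log^5M)$ vertices, $O(n)$ edges and maximum degree $O(\log n)$.

Let $\kappa'$ count the cells, path vertices and hubs. Each has a leaf of its own, so Lemma 1 gives

$$\mathrm{OPT}\ge\kappa'+\mathrm{vc}(F)+1.$$

If $D$ has a unique cycle, the same lemma gives

$$\mathrm{PD}\le\kappa'+|V(F)|-J+1. \tag{4}$$

By (3), the primal-dual algorithm is then optimal. If $D$ has no cycle, every feasible cover is larger than the right side of (4).

We can therefore detect a cycle by running a 1-competitive algorithm and checking the feasibility and size of its cover. Repeating the sampling $O(\log^kM)$ times gives constant success probability.

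The construction also applies to fair allocation. A fractional matching is *max-min fair* if its values, sorted increasingly, form a lexicographically largest vector. It is unique, and it is characterized by every edge having a saturated endpoint at which no other edge has a larger value [5, Section 6.5.2]. With unit weights, the values $\bar y$ of a schedule have this property: take the endpoint with the earlier time.

Now let $F$ be a single edge $uv$. By Lemmas 4 and 3, we can give $u$ the output $\eta\chi(D)$ and $v$ the output $-\eta\chi(D)$. After applying Lemmas 2 and 8, the vertex $u$ is saturated exactly when $D$ has a cycle. We have proved the following.

**Theorem 2.** *Fix $c\ge1$ and $s\ge0$. Suppose that one of the following tasks can be done in $O(n^c)$ time on unweighted graphs with $O(n)$ edges and maximum degree $O(\log n)$:*

- *finding a feasible cover of size at most $\mathrm{PD}$;*
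- *deciding whether a given vertex is saturated in the max-min fair fractional matching.*

*Then for every fixed $k\ge3$, a uniform randomized algorithm detects directed $k$-cycles in $\tilde O(M^c)$ time. In particular, the $k$-Cycle Hypothesis implies $c\ge2$.*

## 6 Conclusion

Under the assumptions of Theorem 1 and the nonuniform $k$-Cycle Hypothesis, exact rational arithmetic is essentially the fastest way to compete with Mestre's algorithm on sparse graphs. Every polynomially faster method loses a factor arbitrarily close to 2 against it on some instances. The same holds for the capacitated algorithm of [15]. When capacities are at least the degrees, it performs the same steps and its candidates cost no more.

These bounds concern the quality achieved on each instance. They do not obstruct a fast algorithm with worst-case ratio 2. We do not know whether Theorem 1 holds under the uniform $k$-Cycle Hypothesis alone, or what the right bound is for dense graphs.

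## References

[1] L. Adleman. Two theorems on random polynomial time. In *FOCS*, 1978.

[2] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

[3] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein. Algorithms and hardness for diameter in dynamic graphs. In *ICALP*, 2019. arXiv:1811.12527.

[4] R. Bar-Yehuda. Using homogeneous weights for approximating the partial cover problem. *Journal of Algorithms*, 39(2):137–144, 2001.

[5] D. Bertsekas and R. Gallager. *Data Networks*. Second edition, Prentice Hall, 1992.

[6] N. Bshouty and L. Burroughs. Massaging a linear programming solution to give a 2-approximation for a generalization of the vertex cover problem. In *STACS*, 1998.

[7] T. M. Chan, V. Vassilevska Williams, and Y. Xu. Hardness for triangle problems under even more believable hypotheses: Reductions from Real APSP, Real 3SUM, and OV. In *STOC*, 2022. arXiv:2203.08356.

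[8] K. L. Clarkson. A modification of the greedy algorithm for vertex cover. *Information Processing Letters*, 16(1):23–25, 1983.

[9] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *SODA*, 2015.

[10] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

[11] N. Fischer. The Hyperclique Hypothesis is false. arXiv:2611.03880, 2026.

[12] R. Gandhi, S. Khuller, and A. Srinivasan. Approximation algorithms for partial covering problems. *Journal of Algorithms*, 53(1):55–84, 2004.

[13] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74(3):335–349, 2008.

[14] S. Khuller, U. Vishkin, and N. Young. A primal-dual parallel approximation technique applied to weighted set and vertex covers. *Journal of Algorithms*, 17(2):280–289, 1994.

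[15] J. Mestre. A primal-dual approximation algorithm for partial vertex cover: Making educated guesses. *Algorithmica*, 55(1):227–239, 2009.

[16] M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24(5):1068–1081, 1995.

[17] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, September 2026.

[18] A. Potechin and J. Shallit. Lengths of words accepted by nondeterministic finite automata. *Information Processing Letters*, 162, 2020.

[19] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[20] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[21] A. C. Yao. Theory and applications of trapdoor functions. In *FOCS*, 1982.

## A Word RAM implementations

Both upper bounds are routine, and we include them for completeness. As in Clarkson's algorithm [8], the next tight vertex is found by minimizing a ratio. If $v$ has $d_v\ge1$ uncovered edges and its covered edges contribute load $\lambda_v$, its key is $(w_v-\lambda_v)/d_v$. Vertices with $d_v=0$ are dropped. With binary heaps, the implementation in [15] performs $O((n+m)\log n)$ arithmetic operations and comparisons.

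**Exact arithmetic.** Suppose that the first $j$ vertices join $C$ with $d_1,\dots,d_j$ uncovered edges. By induction, all dual variables at that point are integer multiples of $1/(d_1\cdots d_j)$. Dual variables and keys are therefore fractions of $O(n\log n)$ bits. With fast multiplication and gcd computation, each operation takes $\tilde O(n)$ time. This gives a 1-competitive algorithm with running time $\tilde O(n(n+m))$.

**Rounded arithmetic.** Rounding dual increments is standard; see for instance [14]. Round every key down to a multiple of $1/(2m)$, and add a vertex to $C$ when the time reaches its rounded key. All numbers then fit in $O(1)$ words. Loads never exceed weights and the time is always a multiple of $1/(2m)$, so no rounded key falls below the current time.

For $v\in C$, let $w'_v$ be its load when it was added. For the other vertices put $w'_v=w_v$. The rounded run is a valid exact run for the weights $w'$. Moreover $w'\le w$, and

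$$\sum_v(w_v-w'_v)<\sum_v\frac{\deg(v)}{2m}=1.$$

By the factor-2 guarantee of [15], some candidate $X$ has $w'(X)\le2\,\mathrm{OPT}$. Hence $w(X)<2\,\mathrm{OPT}+1$, and integrality gives $w(X)\le2\,\mathrm{OPT}\le2\,\mathrm{PD}$. Returning the candidate that is cheapest under $w$ gives a 2-competitive algorithm with running time $O((n+m)\log n)$.
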